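# Subquadratic Dynamic Programming for Tree Knapsack and Access Network Problems with Stepwise Cable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacitated subtree problem on a tree with $n$ nodes, integer demands and a single capacity $H$ can be solved in $O(nH)$ time by depth-first dynamic programming. When every cable has a capacity of its own, the known worst-case bounds are essentially quadratic in $H$. We give deterministic algorithms for this case that run in $O(nH^{7/4}\log n)$ time and, for every fixed $k\ge2$, in $\tilde O(n^kH^{1+1/k})$ time. Up to logarithmic factors, the same bounds hold for the local access network expansion problem with backfeed, provided that cable and concentrator costs are step functions of the load. In that case $n$ counts nodes and steps.

The second bound follows from a general theorem. Every dynamic program that builds tables of length $O(H)$ from single entries by $N$ minima, $(\min,+)$-convolutions and restrictions to intervals can be evaluated in $\tilde O(N^kH^{1+1/k})$ time. Costs may be arbitrary real numbers. The theorem also lowers the exponent of the total weight in Lawler's preemptive scheduling algorithm from $2$ to $1+1/k$, at the price of a larger polynomial in the number of jobs.

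## 1. Introduction

Let $T$ be a rooted tree with $n$ nodes, each having a profit and an integer demand. The capacitated subtree of a tree problem (CSTP), also called the tree knapsack problem, asks for a most profitable subtree that contains the root and has demand at most $H$. The bottom-up method of Lukes [14] merges the tables of two subtrees by a $(\min,+)$-convolution and takes $O(nH^2)$ time. Building on Johnson and Niemi [10], Cho [4] obtained $O(nH)$ by carrying one table through the tree in depth-first order (see also [5]). The motivation was the planning of a Local Access Telecommunication Network (LATN), where a factor of $H$ is expensive.

An existing network, however, has a capacity on every cable, and exceeding it is either forbidden or charged for (Balakrishnan *et al.* [2]). The depth-first table records only the total demand selected so far. It does not record how much of that demand lies below a given cable. It is therefore natural to ask whether the quadratic dependence on $H$ can still be avoided.

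The known methods do not settle this question.

- Flippo *et al.* [8] solve the LATN expansion problem, with arbitrary load-dependent costs, in $O(nH^2)$ time.
- CSTP with cable costs is called the extended tree knapsack problem (ETKP). For cable expansion costs, Shaw, Cho and Chang [16] report $O(n\delta H)$ time, where $\delta$ is the largest existing cable capacity. This is quadratic when $\delta$ is comparable to $H$. Van der Merwe and Hattingh [17] study fixed expansion charges computationally.
- Kumabe, Maehara and Sin'ya [11] ask which constraints allow a linear dependence on $H$. They obtain it for a class of tree automata with a constant number of states, which cannot record cable loads.
- General $(\min,+)$-convolution was long conjectured to need essentially quadratic time (see [6]). Alman and Vassilevska Williams [1] recently refuted the conjecture. Their algorithm speeds up the bottom-up method, but its exponent is very close to 2.

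In this paper we show that the convolutions arising in such dynamic programs can be computed much faster, because their operands are themselves produced by short programs. We define a *load program* to be a sequence of $N$ tables on $[-H,H]$, built from single entries by minima, convolutions and restrictions to intervals. With $\tilde O$ hiding polylogarithmic factors, our results are as follows.

1. Every load program can be evaluated in $\tilde O(N^kH^{1+1/k})$ time for each fixed $k\ge2$. The time is $H^{1+o(1)}$ if $N=H^{o(1)}$ (Theorems 1 and 2).
2. Suppose that the costs in ETKP or LATN expansion are step functions, and let $S$ be the number of nodes plus the number of steps. Both problems can be solved in $\tilde O(SH^{7/4})$ time, and in $\tilde O(S^kH^{1+1/k})$ time (Theorems 3 and 4). Hard capacities, fixed expansion charges and any bounded number of equipment sizes give $S=O(n)$.
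3. Consider $n$ jobs with release dates, due dates and integer weights of total $H$. The largest weight that can be completed on time on one preemptive machine can be found in $\tilde O(n^{4k}H^{1+1/k})$ time (Theorem 5). Lawler's bound [12] is $O(n^3H^2)$.

The exponent $7/4$ improves the dependence on $H$ at only a polylogarithmic cost in $n$. The bounds involving $k$ are improvements when $H$ is at least a sufficiently large power of $n$. We do not cover cable costs whose *slope* changes with the load, such as the fixed-plus-variable expansion cost of [2].

The starting point is that part of an optimal solution is optimal for its own load. A similar principle underlies the locally shortest paths of Demetrescu and Italiano [7]. In the absence of cable capacities, it places an optimal vector of $k+1$ loads in a set whose $k$-dimensional coordinate projections all have size $O(H)$. By the Loomis–Whitney inequality [13], such a set has size $O(H^{1+1/k})$. It can be listed in that time, as shown by Ngo *et al.* [15] and, for $k=2$, by classical triangle listing [3].

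Cable capacities make the principle false. Our main step is a weaker notion of optimality, called *stability*, that survives any number of nested capacities. It uses the one-dimensional Whitney decomposition of each feasible interval. On trees we also use the idea of passing a table into the smaller subtree, as in [4, 10, 11].

Section 2 defines the problems. Section 3 describes two algorithms, and Section 4 proves their correctness and complexity. Section 5 applies them to ETKP and to LATN expansion. Section 6 treats the scheduling example, and Section 7 concludes.

## 2. Problem Description

We use a unit-cost RAM in which real costs are only added and compared. We assume $H\ge2$. Intervals of loads consist of integers.

Let $T=(V,E)$ be rooted at node 0, and let $T(v)$ be the complete subtree rooted at $v$. Node $v$ has a demand $d_v\in[0,H]$. For $v\ne0$, the edge from $v$ to its parent has a cable cost $\varphi_v:[0,H]\to\mathbb R\cup\{\infty\}$. Given real profits $c_v$, the first problem is

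$$
\text{(ETKP)}\qquad \max\ \sum_{v\in V'}c_v-\sum_{v\in V'\setminus\{0\}}\varphi_v\Big(\sum_{j\in V'\cap T(v)}d_j\Big),
$$

where $V'$ ranges over the subtrees that contain 0 and have demand at most $H$. Knapsack with capacities on a laminar family of item sets is a special case, with the items placed at the leaves.

In the *LATN expansion problem*, each node $w$ has a concentrator cost $\psi_w:[0,H]\to\mathbb R\cup\{\infty\}$. We partition $T$ into subtrees, each of demand at most $H$, and choose one concentrator in each part. Node 0 must be the concentrator of its part. Every node sends its demand along the tree to its concentrator, possibly away from the root (backfeed). We minimize the sum of all cable costs and the costs of the chosen concentrators, each evaluated at its load.

We assume that every $\varphi_v$ and $\psi_w$ is a *step function*, given as a list of intervals on which it is constant. Let $S$ be $n$ plus the total number of these intervals.

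### Load programs

A *table* is a function $\mathbb Z\to\mathbb R\cup\{\infty\}$. Write

$$
(F\otimes G)(x)=\min_{a+b=x}\{F(a)+G(b)\}.
$$

A *load program* is a sequence of gates $1,\dots,N$. Gate $g$ has a nonempty interval $W_g\subseteq[-H,H]$, called its *window*, and a table $F_g$ that is infinite outside $W_g$. There are three kinds of gates.

- **Input:** $W_g=\{d\}$ and $F_g(d)=c$. We denote this table by $\langle d,c\rangle$.
- **Choice:** $F_g=\min\{F_u,F_v\}$ on $W_g$.
- **Sum:** $F_g=F_u\otimes F_v$ on $W_g$.

The operands satisfy $u,v<g$. They may be equal, and a gate may be used any number of times. Direct evaluation takes $O(NH^2)$ time.

### Breaking ties

We need one consistent rule for ties. To this end we define the *derivations* of each gate. Every derivation has a load and a cost, and the derivations of a gate are totally ordered.

- An input $\langle d,c\rangle$ has one derivation, with load $d$ and cost $c$. It has none if $c=\infty$.
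- A derivation of a choice gate is a derivation of one operand, tagged with that operand, whose load lies in $W_g$. Those of the first operand come first, and each group keeps its order.
- A derivation of a sum gate is a pair of derivations, one for each operand, whose total load lies in $W_g$. Costs add, and pairs are ordered lexicographically.

Thus $F_g(x)$ is the least cost of a derivation of load $x$. When this is finite, the *best derivation* $\tau_g(x)$ is the first one with that load and cost. The parts of a best derivation are best derivations, since otherwise we could replace a part without changing its load.

The *split* of $x$ at $g$ records the operand used by $\tau_g(x)$ at a choice gate, or the two loads used at a sum gate. The *rank* $\rho_g(x)$ is the position of $\tau_g(x)$ in the order among the best derivations of $g$. A gate is *evaluated* when its values, splits and ranks are known. Given its splits and the ranks of its operands, its ranks follow by radix sorting in $O(H)$ time.

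For a sequence of gates $(g_1,\dots,g_m)$, a vector $x\in\mathbb Z^m$ is *finite* if every $F_{g_i}(x_i)$ is finite. Its *key* is then

$$
\Big(\sum_i F_{g_i}(x_i),\ \rho_{g_1}(x_1),\dots,\rho_{g_m}(x_m)\Big).
$$

Distinct finite vectors have distinct keys. We say that $y$ *beats* $x$ if both are finite, they have the same coordinate sum, and $y$ has the lexicographically smaller key. Two facts follow from the definitions.

**(F1)** If $y$ beats $x$, this remains true after the same gate and the same finite coordinate are inserted at the same position in both.

**(F2)** At a sum gate $g$ with operands $(u,v)$, the split of a load $x\in W_g$ with $F_g(x)<\infty$ is the unique unbeaten finite pair with sum $x$.

## 3. Dynamic Programming Algorithms for Load Programs

A small example shows the difficulty. Let three gates $a,u,v$ have cost 0 at load 0, and costs $-1,-2,-3$, respectively, at load 1. Let $g$ be the sum of $u$ and $v$ with window $[0,1]$. The optimum of $F_a\otimes F_g$ at load 2 uses the loads $(1,0,1)$. Its projection $(1,0)$ on $(a,u)$ is beaten by $(0,1)$, but that exchange would overload $g$. So a projection of an optimal vector need not be optimal. Both algorithms below rely only on exchanges that are small compared with the distance to the ends of a window.

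They share two procedures. **Reduce** takes a collection of vectors, discards those that are not finite, and keeps the vector of least key for each coordinate sum. **Join** takes sets $L_1,\dots,L_{k+1}$ of $k$-vectors, where $L_i$ is regarded as omitting coordinate $i$ of a $(k+1)$-vector. We write $x_{-i}$ for $x$ with coordinate $i$ deleted.

**Procedure Join$(L_1,\dots,L_{k+1})$.** For each $x\in L_{k+1}$:

1. Let $Z_i(x)=\{z\mid(x_{-i},z)\in L_i\}$ for $i=1,\dots,k$.
2. Choose a smallest of these sets, and output $(x,z)$ for each of its elements $z$.

### The general algorithm

Fix $k\ge2$. The *width* of an interval $I$ is $s(I)=\max I-\min I$. We partition each window $W_g$ into intervals $I$ that satisfy

$$
[\min I-(k+1)s(I),\ \max I+(k+1)s(I)]\subseteq W_g. \tag{3.1}
$$

To do so, cut $W_g=[l,r]$ after $\lfloor(l+r)/2\rfloor$ and scan the left half from $l$. An interval starting at $l+t$ gets width $\lfloor t/(k+1)\rfloor$, and the last interval is shortened to fit. Treat the right half symmetrically.

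Such an interval is at distance at least $t$ from both ends of $W_g$, so (3.1) holds. From one interval to the next, $t+1$ grows by a factor of at least $1+1/(k+1)$. Hence every window has at most $p=O(k\log H)$ intervals.

A *piece* is a gate together with one of its intervals. A *box* is a sequence of pieces

$$
P=((g_1,I_1),\dots,(g_m,I_m)),\qquad 1\le m\le k+1 .
$$

Its *points* are the finite vectors in $I_1\times\dots\times I_m$. Let $P_{-i}$ be $P$ without its $i$-th piece. For a box whose gates are evaluated, we define a list $L(P)$ of points by the following recursive rules.

1. **(Initialization)** If $m\le k$ and all widths are zero, then $L(P)$ contains the only point of $P$, if there is one.

2. **(Expanding a widest piece)** Suppose that $m\le k$ and some width is positive. Let $i$ be the first position of largest width. Then $g_i$ is not an input, and it has operands $u,v$. Form all boxes $P^*$ obtained by replacing piece $i$ as follows:
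   - at a choice gate, by one piece of $u$ or one piece of $v$;
   - at a sum gate, by a piece of $u$ followed by a piece of $v$.

   In each vector of each $L(P^*)$, replace the new coordinates by their sum. Keep the vector if this sum lies in $I_i$. Apply Reduce to the vectors kept to obtain $L(P)$.

3. **(Joining)** If $m=k+1$, then
$$
L(P)=\mathrm{Reduce}\big(\mathrm{Join}(L(P_{-1}),\dots,L(P_{-(k+1)}))\big).
$$

The quantity $\sum_i3^{g_i}$ decreases in every recursive call, so the rules terminate. Lists with $m\le k$ are stored when first computed and are reused for the rest of the run.

**Algorithm 1. Evaluate_Program**

```
for g := 1 up to N do
  if g is an input or a choice gate then
    compute its values and splits directly;
  else  {g is a sum gate with operands u, v}
    collect L((u,I),(v,I')) for all pieces (u,I) and (v,I');
    apply Reduce to the collected pairs;
    for each x in W_g take the pair with sum x, if any, as the split of x;
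  end if
  compute the ranks of g;
end
```

### Convolving with a small program

The second algorithm takes an evaluated gate $a$ and a set $G$ of evaluated gates that is closed under taking operands. For every $g\in G$ it finds all unbeaten pairs for $(a,g)$. It uses only the values and ranks of $a$, so the program that produced $a$ may be arbitrarily large.

**Algorithm 2. Convolve$(a,G)$**

```
cut W_a into O(H^(1/4)) intervals Y of at most R = ceil(H^(3/4)) integers;
for each Y do
  for each g in G in increasing order do
    X := all (y, h-y) with y in Y, for every h such that
         the interval h-Y contains an endpoint of W_g;
    if g is a choice gate with operands u, v then
      add E(Y,u) and E(Y,v) to X;
    if g is a sum gate with operands u, v then
      for each (y,b,c) in Join(splits of g, E(Y,v), E(Y,u)) do
        add (y, b+c) to X;
    E(Y,g) := Reduce(X), with keys taken for the gates (a,g);
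  end
end
for each g in G return Reduce(union of E(Y,g) over all Y);
```

Both algorithms are *online*: a gate may be specified after the earlier tables have been inspected.

## 4. Correctness and Complexity of Algorithms 1 and 2

Let $x$ be finite for $(g_1,\dots,g_m)$, and suppose that $g_i$ is not an input. The *refinement* $x^*$ of $x$ at $i$ replaces $g_i$ and $x_i$, in place, by the one or two gates and loads of the split of $x_i$.

**Lemma 1.** *Suppose that $y^*$ beats $x^*$. Let $y$ be obtained from $y^*$ by replacing the new coordinates by their sum $y_i$. If $y_i\in W_{g_i}$, then $y$ beats $x$.*

*Proof.* Compare sequences of arbitrary derivations first by total cost and then lexicographically. On sequences of best derivations, this is the comparison of keys.

The best derivations at the new coordinates of $x^*$ form $\tau_{g_i}(x_i)$. Since $y_i\in W_{g_i}$, those of $y^*$ form a derivation $\sigma$ of $g_i$ with load $y_i$. At a choice gate we give $\sigma$ the same tag as $\tau_{g_i}(x_i)$. By the definition of the order at $g_i$, the sequence

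$$
(\tau_{g_1}(y_1),\dots,\sigma,\dots,\tau_{g_m}(y_m))
$$

is smaller than the sequence of best derivations of $x$. Replacing $\sigma$ by $\tau_{g_i}(y_i)$ either lowers the cost, or keeps the cost and does not move the sequence later. Hence $y$ beats $x$. □

The next lemma is known [15]. We include its short proof. It uses the Loomis–Whitney inequality [13], which states that every finite $X\subset\mathbb Z^k$ satisfies

$$
|X|^{k-1}\le\prod_{i=1}^k|\{x_{-i}\mid x\in X\}|.
$$

**Lemma 2.** *Let $L_1,\dots,L_{k+1}\subseteq[-H,H]^k$ have at most $M$ elements each. Join outputs every vector $y$ such that $y_{-i}\in L_i$ for all $i$. It outputs at most $(k+1)M^{1+1/k}$ vectors and takes $O(k^2(M^{1+1/k}+H))$ time.*

*Proof.* If $y=(x,z)$ has all its projections in the lists, then $x\in L_{k+1}$ and $z$ lies in every $Z_i(x)$. So $y$ is output.

Let $X_t$ be the set of $x\in L_{k+1}$ with $|Z_i(x)|\ge t$ for all $i\le k$. The number of outputs is $\sum_{t\ge1}|X_t|$. Each of the $k$ projections of $X_t$ has at most $M/t$ elements, so

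$$
|X_t|\le\min\{M,\ (M/t)^{k/(k-1)}\}.
$$

With $t_0=\lceil M^{1/k}\rceil$ we get

$$
\sum_{t\ge1}|X_t|\le t_0M+\int_{t_0}^\infty(M/t)^{k/(k-1)}\,dt\le 2M^{1+1/k}+(k-1)M^{1+1/k}.
$$

Radix sorting locates all the sets $Z_i(x)$, with their sizes, in $O(k^2(M+H))$ time. Each output takes $O(k)$ further time. □

We now define stability. Let $P$ be a box with widths $s_1,\dots,s_m$. A *move* for $P$ is a vector $\Delta\in\mathbb Z^m$ such that

$$
\sum_{j=1}^m\Delta_j=0,\qquad
\Big|\sum_{j\in J}\Delta_j\Big|\le(k+1)\max_{j\in J}s_j\quad\text{for all }J\subseteq\{1,\dots,m\}, \tag{4.1}
$$

where an empty maximum is 0. A point $x$ of $P$ is *stable* if there is no move $\Delta$ such that $x+\Delta$ beats $x$. The competitor $x+\Delta$ is allowed to lie outside the box.

**Lemma 3.** *Let $x$ be a stable point of $P$.*

*(a) No point of $P$ beats $x$.*

*(b) If $m\ge2$, then $x_{-i}$ is a stable point of $P_{-i}$ for every $i$.*

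*(c) Suppose that rule 2 applies to $P$ and expands position $i$. Then the refinement $x^*$ of $x$ at $i$ is a stable point of the box $P^*$ whose new pieces contain its new coordinates.*

*Proof.* (a) Let $y$ be a point of $P$ with the same sum as $x$. Then $|y_j-x_j|\le s_j$ for all $j$. Since $m\le k+1$, the vector $y-x$ is a move. So $y$ does not beat $x$.

(b) Inserting a zero at position $i$ turns a move for $P_{-i}$ into a move for $P$. By (F1), a move that improves $x_{-i}$ would give a move that improves $x$.

(c) Suppose that $\Delta^*$ is a move for $P^*$ and that $x^*+\Delta^*$ beats $x^*$. Obtain $\Delta$ by replacing the new coordinates of $\Delta^*$ by their sum. We show that $\Delta$ is a move for $P$.

Its coordinates sum to zero. If $i\notin J$, then (4.1) for $J$ involves only unchanged coordinates and widths, so it holds. If $i\in J$, we apply this observation to the complement of $J$. Because piece $i$ is widest,

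$$
\Big|\sum_{j\in J}\Delta_j\Big|=\Big|\sum_{j\notin J}\Delta_j\Big|\le(k+1)\max_{j\notin J}s_j\le(k+1)s_i .
$$

Thus $\Delta$ is a move. Taking $J=\{i\}$ gives $|\Delta_i|\le(k+1)s_i$, so $x_i+\Delta_i\in W_{g_i}$ by (3.1). By Lemma 1, $x+\Delta$ beats $x$. This contradicts stability. □

Note that part (c) places no condition on the widths of the new pieces. They may be much wider than the piece they replace.

**Theorem 1.** *Algorithm 1 evaluates every gate of a load program correctly.*

*Proof.* We first show that $L(P)$ consists of points of $P$ and contains all its stable points. We use induction on $\sum_i3^{g_i}$. Every finite vector passed to Reduce is a point of $P$. By Lemma 3(a), Reduce never discards a stable point. It therefore suffices to show that each stable point $x$ is generated.

For rule 1 this is immediate. For rule 2, Lemma 3(c) and the induction hypothesis give $x^*\in L(P^*)$, and $x^*$ generates $x$. For rule 3, Lemma 3(b) and the induction hypothesis give $x_{-i}\in L(P_{-i})$ for all $i$. Join then outputs $x$ by Lemma 2.

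Now let $g$ be a sum gate, and suppose that all earlier gates are evaluated. The boxes reached while processing $g$ involve only earlier gates. By (F2), every split of $g$ is unbeaten, so it is a stable point of the box that contains it. It is therefore collected, and it survives Reduce. If $x\in W_g$ and $F_g(x)=\infty$, there is no finite pair with sum $x$, and none is collected. □

**Theorem 2.** *For each fixed $k\ge2$, Algorithm 1 evaluates a load program with $N$ gates in $\tilde O(N^kH^{1+1/k})$ time. If $N=H^{o(1)}$, a suitable choice of $k$ gives time $H^{1+o(1)}$.*

*Proof.* Each list has at most one vector per sum, so its size is at most $M=2(k+1)H+1$. There are at most $k(Np)^k$ boxes with at most $k$ pieces. Each is processed at most once and requests at most $2p^2$ lists.

A requested list either belongs to another such box or is obtained by one Join from $k+1$ such lists. By Lemma 2, this Join and the following Reduce take $O(k^2M^{1+1/k})$ time. The main loop makes at most $Np^2$ further requests. Finding stored lists in a search tree costs at most a further factor $O(k\log(Np))$. The total time is therefore

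$$
k^{O(1)}\,(Np)^k\,p^2\log(Np)\,H^{1+1/k}.
$$

Since $p=O(k\log H)$, this proves the first claim.

For variable $k$, the bound is $(Nk\log H)^{O(k)}H^{1+1/k}$. If $N=H^{o(1)}$, take $k=\big\lceil\sqrt{\log H/\log(N\log H)}\,\big\rceil$. Then $k\to\infty$ and $k\log(Nk\log H)=o(\log H)$. □

**Theorem 3.** *Algorithm 2 returns exactly the unbeaten finite pairs for $(a,g)$, for all $g\in G$, in $O(|G|H^{7/4})$ time.*

*Proof.* Fix $Y$. Call a finite pair $(y,x)$ with $y\in Y$ *$Y$-optimal* if no pair with first coordinate in $Y$ beats it. We show by induction on $g$ that $E(Y,g)$ is the set of $Y$-optimal pairs for $(a,g)$. Every pair in $X$ has its first coordinate in $Y$. So it suffices to show that each $Y$-optimal pair $(y,x)$ enters $X$.

Put $h=y+x$. If $h-Y$ contains an endpoint of $W_g$, the pair enters in the first step. This covers all input gates. Otherwise the interval $h-Y$, which meets $W_g$ in $x$, is contained in $W_g$.

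Suppose that $g$ is a sum gate, and let $(b,c)$ be the split of $x$. If a pair $(y',b')$ with $y'\in Y$ beats $(y,b)$, then $(y',b',c)$ beats $(y,b,c)$ by (F1). Moreover, $b'+c=h-y'\in W_g$. By Lemma 1, $(y',h-y')$ beats $(y,x)$, which is a contradiction. Hence $(y,b)\in E(Y,u)$. In the same way, $(y,c)\in E(Y,v)$. By Lemma 2, Join outputs $(y,b,c)$.

At a choice gate, the same use of Lemma 1 shows that $(y,x)$ is $Y$-optimal for the operand named by the split of $x$. This completes the induction. An unbeaten pair is $Y$-optimal for the interval $Y$ containing its first coordinate, so the final Reduce gives the claimed output.

For each $Y$ and $g$, the first step generates at most $2R^2=O(H^{3/2})$ pairs. The three lists given to Join have size $O(H)$, so Lemma 2 with $k=2$ bounds the remaining work by $O(H^{3/2})$. There are $O(H^{1/4})$ intervals $Y$. □

## 5. Generalized Versions of the Capacitated Subtree Problem

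Two constructions turn the bottom-up recurrences into load programs.

First, let $\varphi$ have $q$ steps. The pointwise sum $F+\varphi$ takes $O(q)$ gates. For each step, with interval $I$ and value $c$, we form $F\otimes\langle0,c\rangle$ with window $I$. We then take the minimum of these tables.

Second, the table that is zero on $[0,H]$ takes $O(\log H)$ gates. Start from $Z=\langle0,0\rangle$, and repeat $Z:=\min\{Z,Z\otimes\langle2^i,0\rangle\}$ with window $[0,H]$ for $i=0,\dots,\lfloor\log_2H\rfloor$. The zero table on $[-H,0]$ is built in the same way. A step function can therefore itself be used as a table.

Every sum gate in these constructions has an input gate as an operand, so it can be evaluated directly in $O(H)$ time.

**Theorem 4.** *Suppose that the demands are integers and that all cable and concentrator costs are step functions. Fix $k\ge2$.*

*(a) ETKP can be solved in $O(SH^{7/4}\log S)$ time, and in $\tilde O(S^kH^{1+1/k})$ time.*

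*(b) LATN expansion can be solved in $\tilde O(SH^{7/4})$ time, and in $\tilde O(S^kH^{1+1/k})$ time.*

*(c) Suppose that, in addition, assigning node $v$ to concentrator $w$ has an arbitrary cost $c_{vw}$. Then LATN expansion can be solved within $n$ times the bounds in (b).*

*Proof.* We give the programs first and then bound the time.

For (a), let $U_v(x)$ be the least value of cable cost minus profit over the subtrees of $T(v)$ that contain $v$ and have demand $x$. Start with $U=\langle d_v,-c_v\rangle$. For each child $u$ of $v$ in turn, set

$$
U:=U\otimes\min\{\langle0,0\rangle,\ U_u+\varphi_u\}\qquad\text{on }[0,H]. \tag{5.1}
$$

The two terms omit and select $u$, respectively. The final table is $U_v$, and the optimal value is $-\min_xU_0(x)$. The program has $O(S)$ gates.

For (b) we use two tables, as in [8]. Let $T'$ consist of $v$ and the complete subtrees of the children merged so far. Consider the partitions of $T'$ in which every part not containing $v$ has a concentrator. Count the costs of the edges and concentrators in $T'$.

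- For $x\in[0,H]$, let $U(x)$ be the least cost when the part of $v$ has no concentrator, has demand $x$, and sends this demand to $v$.
- For $x\in[-H,0]$, let $D(x)$ be the least cost when the part of $v$ has a concentrator, which also serves $-x$ extra units entering at $v$.

Write $\bar f(x)=f(-x)$. Initially $U=\langle d_v,0\rangle$, and $D=U\otimes\bar\psi_v$ on $[-H,0]$, so that $D(x)=\psi_v(d_v-x)$. For a child $u$ with final tables $U_u$ and $D_u$, put

$$
B_u=D_u+\bar\varphi_u,\qquad A_u=\min\{U_u+\varphi_u,\ B_u|_{\{0\}}\}.
$$

The table $B_u$ describes flow from $v$ down to a concentrator in $T(u)$. The table $A_u$ describes either flow from $u$ up to $v$, or an unused edge with $T(u)$ served internally. Merging $u$ replaces $U$ and $D$ by

$$
U\otimes A_u\ \text{ on }[0,H],\qquad \min\{D\otimes A_u,\ U\otimes B_u\}\ \text{ on }[-H,0]. \tag{5.2}
$$

In the second expression, the two terms place the concentrator of $v$ in the old $T'$ and in $T(u)$, respectively. These cases are exhaustive, and each convolution expresses conservation of flow at $v$. No cable carries more than the load of its concentrator, so the windows exclude no feasible plan. The optimal value is $\min_x\{U_0(x)+\psi_0(x)\}$. The program has $O(S+n\log H)$ gates.

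Theorem 2 now gives the bounds involving $k$.

For the other bounds, note that every gate except the sum gates displayed in (5.1) and (5.2) can be evaluated in $O(H)$ time. A merge has at most three displayed sum gates. Each has one operand among the gates built for $T'$, and the other among the gates built for $T(u)$ and its parent edge. These two sets of gates are disjoint and closed under taking operands.

Write the operand from the larger set first, and apply Algorithm 2 with $G$ equal to the smaller set. By (F2) and Theorem 3, this evaluates the gate in $O(|G|H^{7/4})$ time. Whenever a gate lies in the smaller set, the merge at least doubles the size of its set. This happens at most $\log_2N$ times. The total time is thus $O(NH^{7/4}\log N)$, which proves (a) and (b).

For (c), run one copy of program (b) for each possible concentrator $w$ of the part containing the current node $v$. In copy $w$, node $v$ starts with $U=\langle d_v,c_{vw}\rangle$, and its initial table $D$ is infinite unless $v=w$. When all copies have finished $T(u)$, the least cost of serving $T(u)$ internally is $\min_wD_u^w(0)$. In every copy, replace $B_u|_{\{0\}}$ by the input

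$$
\big\langle0,\ \varphi_u(0)+\min_wD^w_u(0)\big\rangle .
$$

This is permitted because the algorithms are online. The same case analysis proves the recurrences, and the answer is read from copy 0. There are $n$ copies, each of the same size as before. □

An optimal solution is recovered by following the stored splits. Cable costs may also contain a term proportional to the whole load. Such a term can be absorbed into the profits in (a), and into the assignment costs in (c).

## 6. Example: Preemptive Scheduling with Release Dates

Theorem 2 does not require the constraints of a problem to form a tree. Consider $n$ jobs with release dates $r_j$, processing times $p_j>0$, due dates $d_1\le\dots\le d_n$ and positive integer weights $w_j$. Put $H=\sum_jw_j$. We seek the largest weight of a set of jobs that can be completed on time on one machine, with preemption allowed. This is the problem $1\,|\,r_j,\mathrm{pmtn}\,|\,\sum w_jU_j$.

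**Theorem 5.** *For each fixed $k\ge2$, this largest weight can be found in $\tilde O(n^{4k}H^{1+1/k})$ time.*

*Proof.* We express a variant of Lawler's recurrence [12] as a load program. The letters $a,b,e$ denote release dates, and all tables are restricted to $[0,H]$.

Consider the subsets of jobs $1,\dots,j$ that are released no earlier than $a$ and have weight at least $x$. Let $C_{j,a}(x)$ be the least time $t\ge a$ by which one of these subsets can be finished with every job on time. Then $C_{0,a}=\langle0,a\rangle$, and $C_{j,a}=C_{j-1,a}$ if $r_j<a$.

Fix $j$. For all $a<b$, define

$$
Q_{a,b}(x)=\begin{cases}\max\{0,\ C_{j-1,a}(x)-\max\{a,r_j\}\}&\text{if }C_{j-1,a}(x)\le b,\\ \infty&\text{otherwise,}\end{cases}
$$

$$
\Pi_{a,b}=\min\Big\{Q_{a,b},\ \min_{a<e<b}Q_{a,e}\otimes\Pi_{e,b}\Big\}.
$$

For $a\le r_j$, put

$$
\Gamma_a=\min\Big\{\max\{r_j,C_{j-1,a}\}+p_j,\ \ \min_{b>r_j}\big(\max\{0,\ p_j-(b-r_j)+\Pi_{a,b}\}\otimes C_{j-1,b}\big)\Big\}.
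$$

Let $\Gamma'_a$ be $\Gamma_a$ with all values above $d_j$ replaced by $\infty$. All these tables are nondecreasing on $[0,H]$. We claim that

$$
C_{j,a}(x)=\min\{C_{j-1,a}(x),\ \Gamma'_a(\max\{0,x-w_j\})\}. \tag{6.1}
$$

We first show that every finite value on the right is achievable. A finite value of $\Pi_{a,b}$ comes from dates $a=a_0<\dots<a_m=b$ and from job sets scheduled between consecutive dates. The set starting at $a_i$ is released in $[a_i,a_{i+1})$. So these sets are disjoint from each other and from every set counted by $C_{j-1,b}$. The time that they occupy between $r_j$ and $b$ is at most the value of $\Pi_{a,b}$.

Run job $j$ in the free time between $r_j$ and $b$. Run any remainder directly after the set counted by $C_{j-1,b}$. This achieves the second term of $\Gamma_a$. The first term is achieved by running $j$ after all the other jobs. The cutoff at $d_j$ ensures that $j$ is on time.

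Conversely, let a set $X$ attain $t=C_{j,a}(x)<\infty$. If $j\notin X$, the first term of (6.1) is at most $t$. Otherwise, schedule $X$ by always running the available unfinished job of smallest index. This is the preemptive earliest-due-date rule, which meets all due dates whenever that is possible [9]. It never idles while work is available, so it finishes at time $t$. Also $t\le d_j$, because $d_j$ is the latest due date in $X$.

The jobs of $X\setminus\{j\}$ run as if $j$ were absent. Their processing forms maximal busy periods. Each period starts at a release date and completes exactly the jobs of $X\setminus\{j\}$ released in it. There are two cases.

*Case 1. No period starts after $r_j$.* Let $t'$ be the end of the last period, or $t'=a$ if there is none. Then $t=\max\{r_j,t'\}+p_j$, and $C_{j-1,a}(w(X)-w_j)\le t'$.

*Case 2. The last period runs from some $b>r_j$ to a time $t'$.* Let $\beta$ be the time that the earlier periods occupy between $r_j$ and $b$. Then

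$$
t=t'+\max\{0,\ p_j-(b-r_j)+\beta\}.
$$

Use the starts of the earlier periods as the dates $a_i$, adding an empty period at $a$ if needed. This shows that $\Pi_{a,b}$ is at most $\beta$ at the total weight of those periods. Also, $C_{j-1,b}$ is at most $t'$ at the weight of the last period.

In both cases $\Gamma_a(w(X)-w_j)\le t\le d_j$. Monotonicity now gives (6.1).

It remains to count gates. Apart from minima and convolutions, the recurrences shift a table, add a constant, take a maximum with a constant, or delete the values above a constant. A nondecreasing table lies below a given constant on an initial interval, and this interval is known once the table is evaluated. So each operation takes $O(1)$ gates, chosen online, with the help of one zero table on $[0,H]$.

There are $O(n^4+\log H)$ gates in total, and Theorem 2 gives the time bound. The answer is the largest $x$ with $C_{n,a}(x)<\infty$, where $a$ is the earliest release date. □

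## 7. Conclusions

Depth-first dynamic programming gives a linear dependence on $H$ for a tree with one capacity. We have shown that the exponent of $H$ can be brought arbitrarily close to 1 for every load program, with a polynomial overhead in its size. This holds however many nested capacities the program contains. For ETKP and LATN expansion with step costs, the exponent $7/4$ is attained with a nearly linear dependence on the size of the instance. These are worst-case bounds, and we have not tested the algorithms computationally.

Two questions remain. The first is the smallest $\alpha$ for which a tree with hard edge capacities can be solved in $\tilde O(nH^\alpha)$ time. The second is whether similar bounds hold for piecewise linear cable costs with arbitrary slopes. There an exchange of load changes the cost at a rate that depends on all the cables above it, and our boxes do not record this rate.
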